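# The Cost of Refining the Variational Bayesian Stochastic Complexity of Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When a mixture model has redundant components, its Variational Bayesian stochastic complexity exceeds the Bayesian one by a multiple of $\log n$. Two standard remedies are to mix $L$ factorized distributions and to follow them with $T$ sweeps of the Gibbs sampler. We prove a lower bound on the free energy that these remedies can reach from a warm start, and construct approximations that attain it. The setting is a mixture of an exponential family that contains the true distribution, has a compact parameter set, and satisfies a moment condition and second-order identifiability. With probability tending to one, the two bounds agree up to $O(\log\log n)$ for all $L$ and $T$ at once. With $R$ redundant components of dimension $M$ and no sweeps, reducing the gap to $o(\log n)$ takes $n^{R(M+1)/4+o(1)}$ or $n^{R(M+2)/4+o(1)}$ factorized distributions, depending on the Dirichlet hyperparameter.

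## 1 Introduction

Variational Bayesian (VB) learning replaces the joint posterior of the hidden variables and the parameters by a product distribution. Watanabe and Watanabe [1] bounded the resulting stochastic complexity for mixtures of exponential families. Their upper bound is $\overline\lambda\log n+O(1)$, where $n$ is the sample size and $\overline\lambda$ is explicit. For compact parameter sets and identifiable mixtures, Wang and Yang [2] proved the matching lower bound, and Pham, Le and Ho [3] found limit laws for the optimizer. The Bayesian coefficient $\lambda$ is smaller than $\overline\lambda$ [2][4]. In this setting, therefore, the bound of [1] can be improved only by going beyond product distributions. We ask how far beyond them one has to go.

One classical extension is a mixture of $L$ product distributions. Jaakkola and Jordan [5] observed that it lowers the free energy by at most $\log L$; see [6] for a recent use of this bound. Another extension applies $T$ steps of a Markov chain to the approximation [7]. For mixtures the usual chain is the Gibbs sampler of Diebolt and Robert [8]. Kamatani [9] showed that it moves on the time scale $\sqrt n$ when the only unknown is one redundant weight, and Ascolani, Manildo and Zanella [10] derived scaling limits for related samplers. These results do not determine the free energy attainable with given $L$ and $T$.

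Under the conditions of Section 5, we show that this free energy is $\Lambda(u)\log n+O_p(\log\log n)$. Here $u$ is a single number computed from $L$, $T$ and $n$, and $\Lambda$ is an explicit piecewise linear function that decreases from $\overline\lambda$ to $\lambda$. The curve between these two known ends is our contribution. It has three consequences.

- The coefficient $\overline\lambda$ of [1] survives every refinement with $L$ and $T$ at most $n^{o(1)}$.
- The $\log L$ bound is not sharp when the prior makes VB learning empty the redundant components. We obtain the exact slope that replaces it.
- Sweeps and product distributions can be exchanged at an exact rate, which changes at $T=\sqrt n$.

The same argument shows that importance sampling from the VB posterior needs at least $\exp(n^{1/2-o(1)})$ draws to recover $\lambda$.

Sections 2 and 3 fix the model and its Bayesian stochastic complexity. Section 4 defines the refined approximations. Section 5 states and proves the results, and Section 6 discusses them.

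## 2 Mixture of Exponential Family

For $b\in B\subset\mathbb R^M$ let

$$c(x|b)=\exp\{b\cdot f(x)+f_0(x)-g(b)\}$$

be a density with respect to a fixed measure. The model with $K$ components is

$$p(x|\theta)=\sum_{k=1}^K a_kc(x|b_k),\qquad \theta=\{a_k,b_k\}_{k=1}^K,$$

where the weights $a_k$ are nonnegative and sum to one. With a hidden label $y\in\{1,\dots,K\}$, we write $p(x,y|\theta)=a_yc(x|b_y)$. The prior is

$$\varphi(\theta)=\frac{\Gamma(K\phi_0)}{\Gamma(\phi_0)^K}\prod_{k=1}^K a_k^{\phi_0-1}\varphi(b_k),\qquad \phi_0>0. \tag{1}$$

The factor $\varphi(b)$ may be the conjugate prior restricted to $B$, but conjugacy is not needed.

## 3 The Bayesian Learning

Let $X^n=(x_1,\dots,x_n)$ be independent samples from $p_0$, and let $Y=(y_1,\dots,y_n)$ denote their labels. As in [1], put

$$H_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{p_0(x_i)}{p(x_i|\theta)},\qquad Z=\int e^{-nH_n(\theta)}\varphi(\theta)\,d\theta .$$

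The Bayesian stochastic complexity is $F=-\log Z$. The joint posterior is

$$\pi(Y,\theta)=\frac{\varphi(\theta)\,p(X^n,Y|\theta)}{Z\,p_0(X^n)}. \tag{2}$$

We also write $\pi$ for its marginals and conditionals, and we suppress the dependence on $X^n$.

## 4 The Variational Bayesian Learning and Its Refinements

### 4.1 The Factorized Approximation

The free energy of a distribution $q(Y,\theta)$ is

$$\overline F[q]=F+\mathrm{KL}(q\|\pi),$$

where KL is the Kullback information. The VB stochastic complexity $\overline F$ is the infimum of $\overline F[q]$ over products $q=Q(Y)r(\theta)$. For a given $Q$, the best second factor is [1]

$$r(\theta)\propto\varphi(\theta)\prod_{k=1}^K a_k^{n_k}\exp\{n_k(b_k\cdot\nu_k-g(b_k))\}, \tag{3}$$

where $n_k=\sum_iQ(y_i=k)$ and $n_k\nu_k=\sum_iQ(y_i=k)f(x_i)$.

### 4.2 Mixtures of Products and Gibbs Sweeps

One Gibbs sweep draws $Y$ from $\pi(Y|\theta)$ and then $\theta$ from $\pi(\theta|Y)$. Let $qP^T$ be the distribution after $T$ sweeps from $q$. Let $\mathcal Q_L$ be the set of mixtures

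$$q(Y,\theta)=\sum_{l=1}^L w_lQ_l(Y)r_l(\theta)\quad\text{such that}\quad \overline F[q]\le\overline F+(\log n)^2 . \tag{4}$$

The mixing weights and factors are arbitrary and may depend on the data. Define the refined stochastic complexity by

$$\overline F_{L,T}=\inf_{q\in\mathcal Q_L}\overline F[qP^T].$$

The inequality in (4) is the warm start condition. It has no effect when $T=0$, so $\overline F_{1,0}=\overline F$. For $T\ge1$ some such condition is necessary, since otherwise one could take $r(\theta)=\pi(\theta)$ and reach the exact posterior in one sweep.

## 5 Main Result

The following conditions are in force throughout.

**(i)** The true distribution is $p_0(x)=\sum_{j=1}^{K_0}a_j^*c(x|b_j^*)$, with $a_j^*>0$ and distinct interior points $b_j^*$ of $B$. The number of redundant components is $R=K-K_0\ge1$.

**(ii)** $B$ is compact and convex. The function $g$ is finite near $B$ and has a positive definite Hessian on $B$. The density $\varphi(b)$ is bounded away from $0$ and $\infty$ on $B$.

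**(iii)** Let $W(x)$ be the supremum of $|\partial c(x|b)|/p_0(x)$ over $b\in B$ and over partial derivatives $\partial$ in $b$ of orders $0$ to $3$. Then $W\in L^3(p_0)$.

**(iv)** The partial derivatives of $c(\cdot|b)$ of orders $0$ to $2$ at $b_1^*,\dots,b_{K_0}^*$, together with the functions $c(\cdot|b)$ at any $K$ or fewer other distinct points of $B$, are linearly independent.

Condition (iii) is automatic if $g$ is finite on $\mathbb R^M$. Condition (iv) is a form of Chen's strong identifiability [11], and similar conditions are used in [3][4]. Both hold for Gaussian components with known covariance, for products of Poisson distributions, and for binomial components with at least $3K_0+K-1$ trials.

Put $d_0=MK_0+K_0-1$ and $\kappa=\min\{\phi_0,(M+1)/2\}$, and let

$$\overline\lambda=\frac{d_0}2+R\kappa,\qquad \lambda=\frac{d_0}2+R\min\Big\{\frac{\phi_0}2,\frac M4\Big\}.$$

The number $\overline\lambda$ is the coefficient in the upper bound of [1]. With $u_1=R(M+1)/4$ and $u_2=R(M+2)/4$, define the continuous function

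$$\Lambda(u)=\begin{cases}\overline\lambda-\dfrac{2\kappa}{M+1}\,u & (0\le u\le u_1),\\[2mm] \dfrac{d_0+R\kappa}{2}-(2\kappa-M)_+\,(u-u_1) & (u_1\le u\le u_2),\\[2mm] \lambda & (u\ge u_2).\end{cases} \tag{5}$$

**Theorem 1 (Main Result)** *Assume (i)–(iv). For integers $L\ge1$ and $T\ge0$, put $T_1=\max\{T,1\}$ and define $u$ by*

$$n^u=L\,\big\{T_1\min(T_1,\sqrt n)^M\big\}^{R/2}. \tag{6}$$

*There is a constant $C$ such that, with probability tending to one,*

$$\big|\overline F_{L,T}-\Lambda(u)\log n\big|\le C\log\log n\quad\text{for all } L,T, \tag{7}$$

*and $|F-\lambda\log n|\le C\log\log n$.*

The function $\Lambda$ decreases strictly until it reaches $\lambda$. This happens at $u_1$ if $\phi_0\le M/2$ and at $u_2$ otherwise. Up to factors $n^{o(1)}$, the resources that are necessary and sufficient for $\overline F_{L,T}-F=o_p(\log n)$ are therefore as follows.

| | Products only ($T=0$) | Sweeps only ($L=1$) |
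|---|---|---|
| $\phi_0\le M/2$ | $L=n^{R(M+1)/4}$ | $T=n^{1/2}$ |
| $\phi_0>M/2$ | $L=n^{R(M+2)/4}$ | $T=n$ |

Our second result concerns importance sampling. For $0\le\tau\le1$ put

$$\sigma(\tau)=\frac\tau2+\frac M2\min\Big\{\tau,\frac12\Big\},\qquad \psi(\tau)=\phi_0(1-\tau)+\frac{M+1}2\tau .$$

**Theorem 2** *Assume (i)–(iv) and fix $t\in[0,1]$. Let $r$ have the form (3), as the VB posterior does. Draw $\theta^{(1)},\dots,\theta^{(m)}$ independently from $r$, where $m\le\exp(n^t)$, and put*

$$\widehat Z=\frac1m\sum_{i=1}^m\frac{e^{-nH_n(\theta^{(i)})}\varphi(\theta^{(i)})}{r(\theta^{(i)})}.$$

*Then, with probability tending to one, $-\log\widehat Z\ge\Lambda(R\sigma(t))\log n-C\log\log n$.*

Both theorems come from the following picture. The labels determine $\theta$ to within about $n^{-1/2}$ in the metric of the complete data, so one product distribution can cover only one cell of that size. When the redundant weights are of order $n^{\tau-1}$, a cell has prior mass about $n^{-d_0/2-R\psi(\tau)}$, and about $n^{R\sigma(\tau)}$ cells fit the data. The quantity (6) counts the cells that $L$ products and $T$ sweeps can reach.

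**Notation.** Put $\ell=\log n$ and $\delta=\ell^3/\sqrt n$, and take $n$ large. The letter $C$ denotes constants that depend only on the model, the prior and $p_0$. We write $x\lesssim y$ for $x\le\ell^Cy$, and $x\approx y$ if this holds in both directions. We write $x\asymp y$ for equality up to constant factors.

### 5.1 Four Lemmas

Let $I_j$ be the set of indices $k$ for which $b_j^*$ is the true location nearest to $b_k$, with ties broken by the smaller $j$. For $k\in I_j$ put $\Delta_k=b_k-b_j^*$, and define

$$D(\theta)=\sum_{j=1}^{K_0}\Big\{\Big|\sum_{k\in I_j}a_k-a_j^*\Big|+\Big|\sum_{k\in I_j}a_k\Delta_k\Big|+\sum_{k\in I_j}a_k|\Delta_k|^2\Big\}.$$

The first lemma is a standard consequence of strong identifiability, in the manner of [11].

**Lemma 1** *With probability tending to one,*

$$nH_n(\theta)\ge nD(\theta)^2/C-\log\ell\quad\text{for all }\theta, \tag{8}$$

$$nH_n(\theta)\le CnD(\theta)^2+\log\ell\quad\text{whenever }D(\theta)\le\delta. \tag{9}$$

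**(Proof)** Put $s_\theta=p(\cdot|\theta)/p_0-1$. Let $\mathcal F$ be the class of functions $\partial c(\cdot|b)/p_0$ with $b\in B$ and $\partial$ of order at most two. Taylor's formula with integral remainder expresses $s_\theta$ as an integral of members of $\mathcal F$ against a signed measure of total variation at most $CD$. In particular $|s_\theta|\le CDW$.

We claim that $\|s_\theta\|_{L^2(p_0)}\ge D/C$. Otherwise, take a sequence along which $\|s_\theta\|/D\to0$, the sets $I_j$ are fixed, and every $b_k$ converges. Call $k$ near if the limit of $b_k$ is a true location. Let $D'$ be $D$ with its inner sums restricted to near indices, plus the total weight of the other indices. Then $D\le CD'$.

Expand the near terms of $s_\theta$ to second order. The remainder is $o(D')$ in $L^2(p_0)$. Along a subsequence, $s_\theta/D'$ thus converges to a linear combination of the functions in (iv), and this combination must vanish. Its coefficients are not all zero: the weights of the other indices are nonnegative, and the second-order coefficient matrix at $b_j^*$ has trace $\frac12\sum a_k|\Delta_k|^2/D'$, summed over near $k\in I_j$. This contradicts (iv).

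Choose a constant $W_0$ so large that $s_\theta^2\,1\{W\le W_0\}$ still has mean at least $D^2/C$. The class $\mathcal F$ is Lipschitz in $b$ with a square-integrable constant, so it is Donsker. Its pairwise products, multiplied by $1\{W\le W_0\}$, form a Glivenko–Cantelli class [12, Examples 19.7 and 19.8]. Since $s_\theta$ has mean zero, the integral representation gives, uniformly in $\theta$,

$$\Big|\sum_is_\theta(x_i)\Big|\le O_p(1)\sqrt nD .$$

With probability tending to one it also gives, for all $\theta$,

$$\sum_is_\theta(x_i)^2\,1\{W(x_i)\le W_0\}\ge nD^2/C,\qquad \sum_is_\theta(x_i)^2\le CnD^2 .$$

Now write

$$nH_n=\sum_i\{s_\theta(x_i)-\log(1+s_\theta(x_i))\}-\sum_is_\theta(x_i).$$

The function $s-\log(1+s)$ is nonnegative, and it is at least $s^2/C$ when $s$ is bounded above by a constant. Since $D$ is bounded, (8) follows. The same function is at most $s^2$ for $s\ge-1/2$. If $D\le\delta$, then $\max_i|s_\theta(x_i)|\le\delta\,O_p(n^{1/3})=o_p(1)$ by (iii), and (9) follows. **(Q.E.D)**

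We measure distances between parameters through the vector

$$z(\theta)=(\sqrt{a_k},\ \sqrt{a_k}\,b_k)_{k=1}^K .$$

For given labels $Y$, let $n_k$ be the number of samples with label $k$ and let $\nu_k$ be the mean of $f$ over them. Put $\hat a_k=n_k/n$. Let $\hat b_k$ maximize $b\cdot\nu_k-g(b)$ on $B$, with any fixed choice if $n_k=0$. Write $\hat z(Y)$ for the value of $z$ at this estimator, and put

$$\mathcal B=\{(Y,\theta):|z(\theta)-\hat z(Y)|>\delta\}.$$

**Lemma 2** *With probability tending to one,*

$$n^{-C}\le Z\le\ell,\qquad \pi(D>\delta)\le e^{-\ell^5},\qquad \pi(\mathcal B)\le e^{-\ell^5}.$$

**(Proof)** Consider the parameters with $a_k\le1/n$ for $k>K_0$ and with the $d_0$ free coordinates of the first $K_0$ components within $1/n$ of their true values. They have prior mass at least $n^{-C}$ and satisfy $D\le C/n$. The first two assertions now follow from Lemma 1.

Let $P_\theta$ be the law of the complete data $(X^n,Y)$ under $\theta$. By (2),

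$$E_{X^n}[Z\,\pi(\mathcal B)]=\int P_\theta(|z(\theta)-\hat z(Y)|>\delta)\,\varphi(\theta)\,d\theta. \tag{10}$$

The binomial Chernoff bound gives $P_\theta(|\sqrt{n_k}-\sqrt{na_k}|>x)\le2e^{-x^2}$. Strong convexity of $g$ gives $|\hat b_k-b_k|\le C\min\{1,|\nu_k-\nabla g(b_k)|\}$. Bernstein's inequality, applied conditionally on $Y$, then yields

$$P_\theta(\sqrt{n_k}\,|\hat b_k-b_k|>x)\le Ce^{-x^2/C}.$$

So (10) is at most $Ce^{-\ell^6/C}$. Markov's inequality and $Z\ge n^{-C}$ finish the proof. **(Q.E.D)**

From now on we fix a dataset for which the conclusions of Lemmas 1 and 2 hold. We use the entropy inequality

$$q(A)\log\frac1{q'(A)}\le\mathrm{KL}(q\|q')+\log2, \tag{11}$$

valid for all distributions $q,q'$ and all events $A$. The next lemma uses the forward and backward martingales of Lyons and Zheng [13], in the discrete form of [14].

**Lemma 3** *Let $\theta_0,\theta_1,\dots$ be the Gibbs chain started from $q$, where $\mathrm{KL}(q\|\pi)\le2\ell^2$. For each $T\le n$, with probability at least $1-C\ell^{-3}$,*

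$$D(\theta_T)\le\delta\quad\text{and}\quad|z(\theta_T)-z(\theta_0)|\le\ell^7\sqrt{T/n}.$$

**(Proof)** The Kullback information between the laws of the paths started from $q$ and from $\pi$ is at most $2\ell^2$. By (11), it suffices to bound the failure probability by $e^{-\ell^5/2}$ for the stationary chain. Lemma 2 deals with $D(\theta_T)$, and for the displacement we may assume $T\ge1$.

The chain $(\theta_i)$ is reversible. Consecutive states are linked by a label vector with which each has joint law $\pi$. So a step moves $z$ by more than $2\delta$ with probability at most $2e^{-\ell^5}$. Rejecting all such steps preserves reversibility and changes the path with probability at most $2ne^{-\ell^5}$.

For the modified stationary chain, let $z_i$ be one coordinate of $z(\theta_i)$ and put $d(\theta_i)=E[z_{i+1}-z_i|\theta_i]$. The sums

$$\Sigma=\sum_{i=0}^{T-1}\{z_{i+1}-z_i-d(\theta_i)\},\qquad \Sigma'=\sum_{i=1}^{T}\{z_{i-1}-z_i-d(\theta_i)\}$$

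are martingales in forward and reversed time respectively, with increments bounded by $4\delta$. They satisfy

$$2(z_T-z_0)=\Sigma-\Sigma'+d(\theta_0)-d(\theta_T).$$

By Azuma's inequality, each of $|\Sigma|$ and $|\Sigma'|$ exceeds $4\delta\ell^3\sqrt T$ with probability at most $2e^{-\ell^6/2}$. A union bound over the coordinates completes the proof. **(Q.E.D)**

**Lemma 4** *For $u\ge0$, with $\tau$ and $\gamma$ ranging over $[0,1]$,*

$$\Lambda(u)-\frac{d_0}2=\min_\tau\big\{R\psi(\tau)-\min(u,R\sigma(\tau))\big\}=\max_\gamma\Big\{R\min_\tau[\psi(\tau)-(1-\gamma)\sigma(\tau)]-\gamma u\Big\}.$$

**(Proof)** The middle expression is at least the right one, because $\min(u,R\sigma)\le\gamma u+(1-\gamma)R\sigma$.

The middle expression is at most the left one. If $\phi_0\ge(M+1)/2$, take $\tau=1$. Otherwise solve $R\sigma(\tau)=\min(u,u^*)$, where $u^*=u_1$ if $\phi_0\le M/2$ and $u^*=u_2$ if not, and use

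$$\psi(\tau)-\sigma(\tau)=\phi_0(1-\tau)+\frac M2\Big(\tau-\frac12\Big)_+ .$$

Finally, the right expression is at least the left one. The function $\psi-(1-\gamma)\sigma$ is linear between the points $0,\frac12,1$, where its values are

$$\phi_0,\qquad \frac{\phi_0}2+\gamma\frac{M+1}4,\qquad \frac M4+\gamma\frac{M+2}4 .$$

For $(2\kappa-M)_+\le\gamma\le2\kappa/(M+1)$, all three are at least $\kappa/2+\gamma(M+1)/4$. The two ends of this nonempty interval give the first two lines of (5), and $\gamma=0$ gives the third. **(Q.E.D)**

### 5.2 Proof of the Upper Bound in Theorem 1

By Lemma 4, it suffices to prove, uniformly in $\tau\in[0,1]$, $L$ and $T$, that

$$\overline F_{L,T}\le\Big\{\frac{d_0}2+R\psi(\tau)-\min(u,R\sigma(\tau))\Big\}\ell+C\log\ell. \tag{12}$$

**Step 1: a region where the posterior is nearly flat.** Fix a small constant $\epsilon>0$ and put

$$\alpha=\epsilon\max(n^\tau,\ell^8)/n,\qquad \rho=\sqrt{n\alpha},\qquad V(J)=J^R\min(J,n^{1/4})^{MR}.$$

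Then $V(\rho)\approx n^{R\sigma(\tau)}$ and $n^u=LV(\sqrt{T_1})$.

We place all redundant components near $b_1^*$ and use the coordinates $\omega=(\xi,\zeta,v)$, where

$$\zeta_k=\rho a_k/\alpha,\qquad v_k=\rho(b_k-b_1^*)\qquad(k>K_0),$$

$$\xi=\sqrt n\,\Big((a_j-a_j^*,\ b_j-b_j^*)_{2\le j\le K_0},\ \sum_{k=1\text{ or }k>K_0}a_k(b_k-b_1^*)\Big)\in\mathbb R^{d_0}.$$

For $\eta\ge1$ consider the rectangle

$$G(\eta)=\big\{|\xi|_\infty\le\eta,\ \ \rho\le\zeta_k\le4\rho,\ \ |v_k|_\infty\le\min(2\epsilon\rho,\sqrt\eta\,n^{1/4})\big\},$$

and put $U=G(\ell^4)$. For small $\epsilon$, every point of $U$ is a valid parameter. It has $a_j\ge a_j^*/2$ for $j\le K_0$, all weights at least $\alpha$, and all $b_k$ at distance at least $1/C$ from the boundary of $B$. Moreover $I_j=\{j\}$ for $j\ge2$, and $I_1$ consists of the remaining indices.

Three facts hold on $U$.

- **(a)** The map $\omega\mapsto\sqrt n\,z$ has bounded derivative. Indeed, for $k>K_0$ we have $\sqrt n\,da_k=\sqrt\alpha\,d\zeta_k$ and $\sqrt{n\alpha}\,db_k=dv_k$ with $a_k\asymp\alpha$, and solving for $b_1$ involves division only by $a_1$.
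- **(b)** $nD^2\asymp|\xi|^2+|v|^4/n$. This follows from the definition of $D$, the relation $a_k|\Delta_k|^2\asymp|v_k|^2/n$ for $k>K_0$, and the bound $|\Delta_1|^2\le C(|\xi|^2+|v|^2)/n$.
- **(c)** By (1) and a change of variables, the prior density of $\omega$ is within constant factors of
$$\beta=n^{-d_0/2}\big(\alpha^{\phi_0}\rho^{-(M+1)}\big)^R\approx n^{-d_0/2-R\psi(\tau)}.$$

Let $G=G(\sqrt{C_0\log\ell})$, with $C_0$ chosen below. Divide $G$ into a grid of congruent rectangular *cells* whose sides lie between $\ell^{-4}/2$ and $\ell^{-4}$. Let $A$ be the union of the cells contained in

$$\big\{|\xi|_\infty\le1,\ \ 2\rho\le\zeta_k\le3\rho,\ \ |v_k|_\infty\le\min(\epsilon\rho,n^{1/4})\big\}.$$

The volume of $A$ is $\asymp V(\rho)$. On $U\setminus G$ we have $|\xi|^2+|v|^4/n\ge C_0\log\ell$. Integrating the bounds of Lemma 1 with (b) and (c) therefore gives

$$\pi(A)\ge\frac{\beta V(\rho)}{C\ell Z},\qquad \pi(U\setminus G)\le C\ell^{1-C_0/C}\,\frac{\beta V(\rho)}Z,$$

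with $C$ independent of $C_0$. Fix $C_0$ so that

$$\pi(U\setminus G)\le\pi(A)/\ell. \tag{13}$$

By Lemma 1, the posterior density of $\omega$ is $\approx\beta/Z$ throughout $G$. In particular, every cell has posterior mass $\approx\beta/Z$, which is at least $n^{-C}$.

**Step 2: one product distribution for each cell.** For a cell $e$, let $e^+$ be the union of $e$ and the cells that share a face with it. Define

$$Q_e(Y)=\pi\big(Y\,\big|\,\theta\in e,\ (Y,\theta)\notin\mathcal B\big).$$

The conditioning event has probability at least $\pi(e)/2$ by Lemma 2. We claim that

$$Q_e(Y)\lesssim\pi(Y|\theta)\qquad\text{for all }Y\text{ and all }\theta\in e^+. \tag{14}$$

Suppose $Q_e(Y)>0$. By (a), $|\hat z(Y)-z(\theta)|\le2\delta$ on the convex hull of $e^+$. Since $\delta=o(\sqrt\alpha)$, on this hull

$$|\hat a_k-a_k|\le C\delta\sqrt{a_k},\qquad|\hat b_k-b_k|\le C\delta/\sqrt{a_k}=o(1).$$

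Hence $\hat b_k$ is interior to $B$ and $\nu_k=\nabla g(\hat b_k)$. Using $\sum_kda_k=0$, the differential of $\log p(X^n,Y|\theta)$ is

$$n\sum_k\Big\{\frac{\hat a_k-a_k}{a_k}\,da_k+\hat a_k\big(\nabla g(\hat b_k)-\nabla g(b_k)\big)\cdot db_k\Big\}.$$

Its absolute value is at most $Cn\delta|dz|\le C\ell^3|d\omega|$. The diameter of $e^+$ is at most $C\ell^{-4}$, so by (c) the joint density $\pi(Y,\omega)$ varies by a bounded factor over $e^+$. Therefore, on $e^+$,

$$\pi(Y,\omega)\ge\frac{Q_e(Y)\,\pi(e)}{C\,\mathrm{vol}(e)}.$$

Dividing by $\pi(\omega)\approx\pi(e)/\mathrm{vol}(e)$ proves (14).

**Step 3: a random start.** We select the products at random, as in Wyner's covering argument [15]. Draw cells $e_1,\dots,e_L$ independently with probabilities $\pi(e|A)$, and put

$$q(Y,\theta)=\frac1L\sum_{l=1}^LQ_{e_l}(Y)\,\pi(\theta|e_l).$$

Let $\mu_i$ be the law of $\theta_i$ for the chain started from $q$, and put $h_i=d\mu_i/d\pi$. Write $\mathbb E$ for expectation over the random choices in this construction. We have

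$$h_i\le n^C,\qquad \mathbb E\,h_i\le1/\pi(A). \tag{15}$$

Both bounds are clear for $i=0$, and they persist because a sweep acts on densities by conditional expectations.

By (14), $dq/d\pi\lesssim h_0(\theta)$. Thus $\mathrm{KL}(q\|\pi)\le C\ell$ and $q\in\mathcal Q_L$. Taking $L=1$ also shows that

$$\overline F-F\le C\ell. \tag{16}$$

Put $T'=\max\{1,\lfloor\min(T,\rho^2\ell^{-16})\rfloor\}$. For every $0\le i<T'$,

$$\mathrm{KL}(qP^T\|\pi)\le\mathrm{KL}(\mu_i\|\pi)+C\log\ell. \tag{17}$$

For $T=0$ this follows from $dq/d\pi\lesssim h_0$. For $T\ge1$ we have $i<T$, and it follows from the data processing inequality.

For these $i$, Lemma 3 shows that with probability at least $1-C\ell^{-3}$ we have $D(\theta_i)\le\delta$ and $|z(\theta_i)-z(\theta_0)|\le\sqrt\alpha/\ell$. In that event every weight has changed by a factor $1+o(1)$ and every location by $o(1)$. Since $\theta_0\in A$, the sets $I_j$ are unchanged, $\zeta_k\in[\rho,4\rho]$, and $|v_k|_\infty\le2\epsilon\rho$. The bound on $D$ gives $|\xi|\le C\ell^3$ and $|v_k|^2\le\ell^3\sqrt n$. So $\theta_i\in U$. Together with (13) and (15), this yields

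$$\mathbb E\,\mu_i(G^c)\le C/\ell. \tag{18}$$

**Step 4: the sweeps flatten the density on blocks.** We compare entropy production with local variances, in the spirit of the entropy method of [16].

Let $J$ be an integer with $1\le J\le\rho$. Along each axis, group the cells into runs of at least $J$ and fewer than $2J$, using a single run if the axis has fewer than $J$ cells. The products of runs are the *blocks* $S$. Each block satisfies $\pi(S)\gtrsim\beta V(J)/Z$. Let $m_S$ be the mean of $\sqrt{h_i}$ under $\pi(\cdot|S)$, and put

$$\mathcal V_i=\sum_S\int_S(\sqrt{h_i}-m_S)^2\,d\pi .$$

Put $\bar h_i(Y)=E_\pi[h_i|Y]$. The Kullback information dominates the squared Hellinger distance, so

$$\mathcal E_i:=E_\pi\Big[\Big(\sqrt{h_i(\theta)}-\sqrt{\bar h_i(Y)}\Big)^2\Big]\le E_\pi\Big[h_i\log\frac{h_i}{\bar h_i}\Big]\le\mathrm{KL}(\mu_i\|\pi)-\mathrm{KL}(\mu_{i+1}\|\pi).$$

The last step is Jensen's inequality for $h_{i+1}=E_\pi[\bar h_i|\theta]$. Summing over $i$ gives $\sum_i\mathcal E_i\le C\ell$.

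For each cell put $m_e=\sum_YQ_e(Y)\sqrt{\bar h_i(Y)}$. Every point lies in a bounded number of the sets $e^+$, so Jensen's inequality and (14) give

$$\sum_e\int_{e^+}(\sqrt{h_i}-m_e)^2\,d\pi\lesssim\mathcal E_i. \tag{19}$$

If $e$ and $e'$ are adjacent, then $e$ lies in both $e^+$ and $e'^+$. Hence (19) implies

$$\sum_{e\sim e'}\pi(e)(m_e-m_{e'})^2\lesssim\mathcal E_i .$$

The Laplacian of a rectangular grid with at most $2J$ vertices per side has spectral gap at least $J^{-2}$. All cell masses agree up to a factor $\ell^C$. Apply the gap to the numbers $m_e$ in each block, and use (19) again to pass from $m_e$ to $\sqrt{h_i}$. This gives $\mathcal V_i\lesssim J^2\mathcal E_i$. Consequently, for a constant $C_1>0$,

$$\frac1{T'}\sum_{i<T'}\mathcal V_i\le\ell^{C_1}J^2/T' .$$

If $T'\ge\ell^{C_1+1}$, take $J=\lfloor(T'\ell^{-C_1-1})^{1/2}\rfloor$ and let $i$ be uniform on $\{0,\dots,T'-1\}$, independently of the cells. Otherwise take $J=1$ and $i=0$. In the latter case the blocks are the cells, on which $h_0$ is constant, so $\mathcal V_0=0$. In both cases

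$$\mathbb E\,\mathcal V_i\le1/\ell,\qquad J\approx\min(\sqrt{T_1},\rho). \tag{20}$$

**Step 5: the free energy.** At points of a block where $\sqrt{h_i}>2m_S$, we have $h_i\le4(\sqrt{h_i}-m_S)^2$. These points therefore have total $\mu_i$-mass at most $4\mathcal V_i$. At the other points of the block, $h_i\le4m_S^2\le4\mu_i(S)/\pi(S)$. By (15) and Jensen's inequality,

$$\mathrm{KL}(\mu_i\|\pi)\le C\ell\,\{\mu_i(G^c)+4\mathcal V_i\}+\log(1+4\chi),\qquad \chi=\sum_S\frac{\mu_i(S)^2}{\pi(S)}. \tag{21}$$

For each fixed $i$, the measure $\mu_i$ is an average of $L$ independent, identically distributed random probability measures. Separating the diagonal terms in the square and using (15), we get

$$\mathbb E\chi\le\frac1{L\min_S\pi(S)}+\frac1{\pi(A)}\lesssim\frac Z{\beta\min\{LV(J),V(\rho)\}}.$$

The middle expression is at least one. By (20),

$$\min\{LV(J),V(\rho)\}\approx\min\{n^u,n^{R\sigma(\tau)}\}.$$

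Take expectations in (21), using (18), (20) and the concavity of the logarithm. By (17), some choice of the cells satisfies

$$\mathrm{KL}(qP^T\|\pi)\le\log Z-\log\beta-\min(u,R\sigma(\tau))\,\ell+C\log\ell .$$

Adding $F=-\log Z$ and using (c) proves (12). **(Q.E.D)**

### 5.3 Proof of the Lower Bound in Theorem 1

**Step 1: confinement to $L$ balls.** Let $T\le n$ and $q\in\mathcal Q_L$. By (4) and (16), $\mathrm{KL}(q\|\pi)\le2\ell^2$. Lemma 2 and (11) give $q(\mathcal B)\le C\ell^{-3}$.

Because $Q_lr_l$ is a product, there is a label vector $Y_l$ such that

$$r_l\big(|z(\theta)-\hat z(Y_l)|>\delta\big)\le(Q_lr_l)(\mathcal B).$$

Put $\varrho=2\ell^7\sqrt{T_1/n}$. By Lemma 3, $\theta_T$ lies with probability at least $1-C\ell^{-3}$ in

$$\Omega=\{D\le\delta\}\cap\bigcup_{l=1}^L\{|z(\theta)-\hat z(Y_l)|\le\varrho\}.$$

Since $\mathrm{KL}(qP^T\|\pi)\le2\ell^2$, inequality (11) gives $\mathrm{KL}(qP^T\|\pi)\ge-\log\pi(\Omega)-1$. By (8), $Z\pi(\Omega)\le\ell\,\varphi(\Omega)$, where $\varphi(\Omega)$ is the prior mass of $\Omega$. Hence

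$$\overline F[qP^T]\ge-\log\varphi(\Omega)-\log\ell-1. \tag{22}$$

**Step 2: the prior mass of $L$ balls.** We show that, for arbitrary centers of the balls,

$$\varphi(\Omega)\lesssim n^{-\Lambda(u)}. \tag{23}$$

On $\{D\le\delta\}$, each $I_j$ contains a component of weight at least $a_j^*/(2K)$. Choose one and call it the leader. Sort the other $R$ weights into dyadic classes $\alpha_k/2<a_k\le\alpha_k$, where $\alpha_k\in\{1,\frac12,\frac14,\dots\}$ and $\alpha_k\ge1/n$. The lowest class is extended down to zero. Write $\alpha_k=n^{\tau_k-1}$.

The sets $I_j$, the leaders and the classes divide $\{D\le\delta\}$ into at most $C\ell^R$ pieces. Fix one piece.

Given the other components, the condition $D\le\delta$ confines the $K_0-1$ free leader weights to intervals of length $2\delta$. It then confines each leader's location to a ball of radius $C\delta$. The leaders' factors in (1) are bounded, so integrating them out contributes at most $C\delta^{d_0}\approx n^{-d_0/2}$.

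Each remaining component satisfies $a_k|\Delta_k|^2\le\delta$. The integral of $a_k^{\phi_0-1}\varphi(b_k)$ over its permitted values is therefore

$$\lesssim\alpha_k^{\phi_0}\min\{1,(\alpha_k\sqrt n)^{-M/2}\}=n^{-\psi(\tau_k)+\sigma(\tau_k)}. \tag{24}$$

Within a single ball, $\sqrt{a_k}$ also lies in an interval of length $2\varrho$. Given $a_k$, the location $b_k$ lies in a ball of radius $\varrho/\sqrt{a_k}$. The same integral is then at most

$$C\alpha_k^{\phi_0}\,\frac{\varrho}{\sqrt{\alpha_k}}\Big(\frac{\min(\varrho,\sqrt\delta)}{\sqrt{\alpha_k}}\Big)^M\approx n^{-\psi(\tau_k)}(n^u/L)^{1/R}. \tag{25}$$

This bound also holds for the lowest class, where both fractions exceed one.

Use (24) for the whole piece, and (25) for each of the $L$ balls. For every $\gamma\in[0,1]$, the part of $\Omega$ in the piece has prior mass

$$\lesssim n^{-d_0/2-\sum_k\psi(\tau_k)}\min\big\{n^u,\ n^{\sum_k\sigma(\tau_k)}\big\}\le n^{-d_0/2+\gamma u-\sum_k[\psi(\tau_k)-(1-\gamma)\sigma(\tau_k)]},$$

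where the sums run over the $R$ components that are not leaders. Summing over the pieces and applying Lemma 4 proves (23). With (22), this proves the lower bound in (7) for $T\le n$.

**Step 3: the remaining assertions.** Using only (24) gives $\varphi(D\le\delta)\lesssim n^{-\lambda}$. Since $\pi(D\le\delta)\ge1/2$, inequality (8) gives $Z\le2\ell\,\varphi(D\le\delta)$. Thus $F\ge\lambda\ell-C\log\ell$.

If $T>n$, then $u\ge u_2$, and the lower bound in (7) follows from $\overline F_{L,T}\ge F$. The same inequality and the upper bound in (7) give $F\le\lambda\ell+C\log\ell$. **(Q.E.D)**

### 5.4 Proof of Theorem 2

Let $\hat b_k$ maximize $\Phi_k(b)=n_k(b\cdot\nu_k-g(b))$ on $B$, with $n_k,\nu_k$ as in (3). Let $z_r$ be the value of $z$ at $\{n_k/n,\hat b_k\}$. We first show that

$$r\big(\sqrt n\,|z(\theta)-z_r|>x\big)\le Ce^{-x^2/C}. \tag{26}$$

Under $r$, the weights are $a_k=\Gamma_k/\sum_j\Gamma_j$ for independent gamma variables $\Gamma_k$ of shapes $n_k+\phi_0$. By Chernoff's bound, a gamma variable $\Gamma$ of shape $s$ satisfies $\Pr(|\sqrt\Gamma-\sqrt s|>x)\le2e^{-x^2}$. Also

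$$|\sqrt{na_k}-\sqrt{\Gamma_k}|\le\Big|\sqrt n-\sqrt{\textstyle\sum_j\Gamma_j}\Big| .$$

So $\sqrt{na_k}-\sqrt{n_k}$ has a tail bound of the form (26).

For the locations, strong concavity on the convex set $B$ gives

$$\Phi_k\Big(\frac{b+\hat b_k}2\Big)\ge\frac{\Phi_k(b)+\Phi_k(\hat b_k)}2\ge\Phi_k(b)+n_k|b-\hat b_k|^2/C .$$

The change of variables $b\mapsto(b+\hat b_k)/2$ and condition (ii) now give $r(\sqrt{n_k}\,|b_k-\hat b_k|>x)\le Ce^{-x^2/C}$. This proves (26).

By (26) and a union bound, with probability tending to one all $m$ draws lie in $O=\{|z-z_r|\le\ell\sqrt{n^t/n}\}$. Given the data, the expectation of $\widehat Z$ restricted to this event is at most

$$Z\pi(O)\le\ell\,\varphi(O\cap\{D\le\delta\})+\ell e^{-\ell^5}\lesssim n^{-\Lambda(R\sigma(t))}.$$

The last step is (23) with $L=1$ and $T=\lceil n^t\rceil$. Markov's inequality completes the proof. **(Q.E.D)**

## 6 Discussion and Conclusion

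We have determined, under (i)–(iv), how far mixtures of products and warm-started Gibbs sweeps can lower the VB stochastic complexity.

First, we compare Theorem 1 with earlier bounds. The bound of [5] gives $\overline F_{L,0}\ge\overline F-\log L$. For $L\le n^{u_1}$, the true gain is

$$\overline F-\overline F_{L,0}=\min\Big\{1,\frac{2\phi_0}{M+1}\Big\}\log L+O_p(\log\log n).$$

The general bound thus has the correct slope exactly when $\phi_0\ge(M+1)/2$, which is the transition point found in [1]. Below that point, the VB optimum has nearly empty redundant components and there are few such cells. Additional products must be placed on cells with larger redundant weights and smaller posterior mass.

For example, let $\phi_0=1$ and $M\ge2$. In this case $\overline\lambda$ equals an earlier upper bound on $\lambda$, which was taken in [1] as evidence that the VB posterior is accurate. The actual gap is $(R/2)\log n$. With $M=10$ and $R=4$, the $\log L$ bound says that about $n^2$ products are needed to close it, whereas Theorem 1 gives $n^{11}$.

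Second, we consider the hyperparameter. For $\phi_0\le M/2$ the gap is $(R\phi_0/2)\log n$ to leading order, so a small $\phi_0$ makes VB learning more accurate. It does not make the remaining gap cheaper to remove. For every fixed $\phi_0$ in this range, removing a fraction $x$ of the gap takes $n^{xR(M+1)/4+o(1)}$ products or $n^{x/2+o(1)}$ sweeps. At the Bayesian transition point $\phi_0=M/2$ of [4], the exponents needed to remove the whole gap jump, although $\lambda$ and $\overline\lambda$ are continuous there.

Last, we note the limits of the results. They hold in probability, whereas the bounds of [1] concern expectations. The lower bound covers every warm start, including the VB posterior. The upper bound is an existence statement about a suitably chosen start, and it gives no algorithm for finding one. Theorem 2 is a lower bound only. Condition (iv) excludes Gaussian components with unknown covariance, and the corresponding curve for such families remains to be determined.
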